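# Joint Source-Channel Secrecy: How Much Can Hybrid Coding Gain?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite-alphabet memoryless source is sent over an arbitrary discrete memoryless wiretap channel, with past source symbols disclosed to the eavesdropper. We bound the advantage of every joint source-channel code over separate digital coding.

Suppose a noiseless public link is available and the legitimate distortion is squared error, absolute error or Hamming distortion. Then a digital scheme forces the same distortion on the eavesdropper while at most quadrupling the legitimate distortion $D_b$. The factor 4 is optimal for squared error when the eavesdropper's distortion measure may differ from the receiver's. For a general metric the factor is at most $4c$, where $c$ measures how far the metric is from a squared Euclidean distance. No factor below $2c$ suffices if one remote point may be added to the alphabet, so the worst case over $N$-point metrics is $\Theta(\log N)$.

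Without the public link, and with a common metric at the two receivers, doubling the bandwidth brings digital coding within $O(cD_b)$ of any achievable distortion pair. No smaller bandwidth factor suffices uniformly over alphabets, even for Hamming distortion.

## I. Introduction

The secrecy capacity of a wiretap channel [1], [2] counts the bits that it can hide completely. When the object to be protected is a source, secrecy can instead be measured by the distortion forced on the eavesdropper [3]. Schieler and Cuff [4] strengthened this criterion by disclosing the past of the source, and found the optimal tradeoff for a noiseless link with a secret key.

For noisy channels, an operationally separate scheme and an outer bound for lossless transmission were given in [5]. Song, Cuff and Poor [6] treated lossy transmission and showed that hybrid codes improve on that scheme. They left nontrivial outer bounds as an open problem. Joint coding is also known to help under equivocation with side information [7] and under list secrecy [8]. It is therefore natural to ask how large the gain can be, and whether secret bits remain the right measure of a channel's worth.

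This work shows that the answer is governed by the geometry of the legitimate receiver's distortion measure. We prove a single-letter outer bound for every channel and every distortion measure comparable to a squared Euclidean distance. It is the key-distortion function of [4], evaluated at a constant multiple of the legitimate distortion. The bound yields approximate separation theorems when there is either a public link or doubled bandwidth. Four constructions then show in what sense the constant, the Euclidean hypothesis and the extra bandwidth are needed.

Two earlier works are closest in method. Tian, Chen, Diggavi and Shamai [9] proved approximate separation for networks without secrecy, by viewing a joint code as a channel and introducing noisy versions of the source. Holenstein and Renner [10] determined, by adding noise, the one-way key rate of partially secret correlated bits. Our outer bound can be read as a counterpart of their key extraction for arbitrary alphabets and block codes.

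## II. Preliminaries

### A. Notation

Alphabets are finite, except for one Gaussian auxiliary variable. Information is in nats. We write $h$ for binary entropy, $\mathrm{KL}$ for relative entropy and $\mathrm{kl}$ for its binary version. The Jensen–Shannon divergence $\mathrm{JS}(p,q)$ is the mutual information between a fair bit and a sample drawn from $p$ or $q$ according to that bit.

We use the elementary bounds
$$2\ln 2\,\min(t,1-t)\le h(t)\le 2\sqrt{t(1-t)},\qquad \|\sqrt p-\sqrt q\|^2\le \mathrm{KL}(p\|q),$$
and
$$\mathrm{JS}(p,q)\le \tfrac12\|\sqrt p-\sqrt q\|^2\le \tfrac18\big[\mathrm{KL}(p\|q)+\mathrm{KL}(q\|p)\big].\tag{1}$$
Both parts of (1) hold term by term. They follow from $\ln2-h(\frac{1+t}2)\le1-\sqrt{1-t^2}$ and $4(\sqrt\alpha-\sqrt\beta)^2\le(\alpha-\beta)\ln(\alpha/\beta)$.

### B. Euclidean Factor

The legitimate distortion measure is $d:\mathcal S\times\hat{\mathcal S}\to[0,\infty)$, where $\mathcal S\subseteq\hat{\mathcal S}$ and $d(s,s)=0$. It is extended to sequences by averaging.

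**Definition 1.** The *Euclidean factor* $c(d)$ is the least $c\ge1$ for which some map $f$ from $\hat{\mathcal S}$ to a Euclidean space satisfies
$$d(s,a)\le\|f(s)-f(a)\|^2\le c\,d(s,a)\qquad\text{for all } s\in\mathcal S,\ a\in\hat{\mathcal S}.$$
It is infinite if no such map exists.

Squared error, Hamming distortion and $\ell_1$ distance have $c=1$ in every dimension. Every $N$-point metric embeds in $\ell_1$ with distortion $O(\log N)$, so it has $c=O(\log N)$ [11]. Bounded-degree expanders have $c=\Omega(\log N)$, by the spectral-gap argument of [12].

### C. Gaussian Observation Lemma

The following lemma is used once at each receiver.

**Lemma 1.** Let $(V,O)$ be finite random variables, let $F(V)$ be a Euclidean vector, and let $\lambda\ge0$. Put $U=\sqrt{8\lambda}\,F(V)+G$, where $G$ is an independent standard Gaussian vector. There is a $\tilde V$ on the alphabet of $V$ such that
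$$I(V;\tilde V|O)+\lambda\,\mathbb E\|F(V)-F(\tilde V)\|^2\ \le\ I(V;U|O)\ \le\ 4\lambda\,\mathbb E\big\|F(V)-\mathbb E[F(V)|O]\big\|^2 .$$

*Proof.* By conditioning, we may take $O$ to be constant. Let $P$ be the law of $V$ and $p_v$ the density of $U$ given $V=v$. For the upper bound, $I(V;U)$ is at most the average divergence from $p_V$ to the unit-covariance Gaussian centered at $\mathbb EU$.

For the lower bound, put $p=\sum_vP(v)p_v$, $r=\sum_vP(v)\sqrt{p_v}$, and
$$z(v)=\int\sqrt{p_v}\,r=\sum_{v'}P(v')e^{-\lambda\|F(v)-F(v')\|^2}.$$
Each factor on the right of
$$\frac{p(U)}{p_V(U)\,z(V)}=\frac{p(U)}{\sqrt{p_V(U)}\,r(U)}\cdot\frac{r(U)}{\sqrt{p_V(U)}\,z(V)}$$
has mean one. Jensen's inequality gives $I(V;U)\ge-\mathbb E\ln z(V)$. This step is due to Haussler and Opper [13]; see also [14].

Given $V=v$, let $\tilde V=v'$ with probability $P(v')e^{-\lambda\|F(v)-F(v')\|^2}/z(v)$. Then
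$$I(V;\tilde V)\le\mathbb E\,\mathrm{KL}(P_{\tilde V|V}\|P)=-\lambda\,\mathbb E\|F(V)-F(\tilde V)\|^2-\mathbb E\ln z(V).\qquad\blacksquare$$

## III. Problem Setup and Previous Work

### A. Problem Setup

The source $S^n$ is i.i.d. with law $P_S$. A stochastic encoder maps it to $X^m$, where $m=\lfloor\rho n\rfloor$ and $\rho$ is the *bandwidth*. The channel $P_{YZ|X}$ is memoryless. The legitimate receiver forms $\hat S^n$ from $Y^m$. The eavesdropper estimates $S_t$ from $(Z^m,S^{t-1})$ under a distortion measure $d_e$.

Write $\mathsf D(S|W)=\min_\psi\mathbb E\,d_e(S,\psi(W))$. The distortions of a code are
$$D_b^{(n)}=\mathbb E\,d(S^n,\hat S^n),\qquad D_e^{(n)}=\frac1n\sum_{t=1}^n\mathsf D(S_t|Z^m,S^{t-1}).$$

**Definition 2.** The pair $(D_b,D_e)$ is *achievable* if some sequence of codes has $\limsup D_b^{(n)}\le D_b$ and $\liminf D_e^{(n)}\ge D_e$.

The distortion is called *common* if $d_e=d$. The model of [6] has a common distortion and $\rho=1$. A *public link* is an additional noiseless link of any finite rate, leading from the encoder to both receivers.

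**Definition 3.** A scheme is *digital* if it has the following form.

- The encoder maps $S^n$, possibly at random, to a message $M$ of $O(n)$ bits.
- Everything transmitted is generated from $M$ alone.
- The receiver decodes $M$ with vanishing error probability and generates $\hat S^n$ from the decoded message alone.

This class contains the operationally separate Scheme O of [5], [6].

### B. Previous Results

Let $C=\max I(X;Y)$ and $C_s=\max_{U-X-YZ}[I(U;Y)-I(U;Z)]$. In the second maximum, $|\mathcal U|\le|\mathcal X|$ suffices. For any $U-X^m-Y^mZ^m$ and $Q_i=(Y^{i-1},Z_{i+1}^m)$, Csiszár and Körner [2] showed that
$$I(U;Y^m)-I(U;Z^m)=\sum_{i=1}^m\big[I(U;Y_i|Q_i)-I(U;Z_i|Q_i)\big]\le mC_s.\tag{2}$$
Conditioning on the content of a public link shows that the bound $mC_s$ remains valid when one is present.

Define the key-distortion function
$$K(D_b,D_e)=\min_{P_{AW|S}}\big\{I(S;A|W):\ \mathbb E\,d(S,A)\le D_b,\ \ \mathsf D(S|W)\ge D_e\big\},$$
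with value $+\infty$ if the constraints cannot be met. The support lemma allows $|\mathcal W|\le|\mathcal S|+2$. Hence the minimum is attained and $K$ is lower semicontinuous. Time sharing through $W$ shows that $K$ is convex.

Let $A^n$ be jointly distributed with the variables of any code. Take a uniform time index $\tau$ and put $W=(\tau,Z^m,S^{\tau-1})$. The chain rule gives
$$I(S^n;A^n|Z^m)\ge n\,I(S_\tau;A_\tau|W)\ge nK\big(\mathbb E\,d(S^n,A^n),D_e^{(n)}\big).\tag{3}$$

The next proposition assembles what [2], [4] and [5] give for digital schemes.

**Proposition 1.**

(a) If a digital scheme achieves $(D_b,D_e)$ at bandwidth $\rho$, with or without a public link, then
$$K(D_b,D_e)\le\liminf\tfrac1nH(M|Z^m)\le\rho C_s,$$
where $Z^m$ includes the content of the link.

(b) If $I(S;A|W)\le C_s$, a digital scheme achieves $(\mathbb E\,d(S,A),\mathsf D(S|W))$ at bandwidth 1 with a public link. If also $I(S;A,W)\le C$, a digital scheme achieves this pair at bandwidth 2 without the link.

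*Proof.* For (a), apply (3) to the reconstruction generated from the true message. Fano's inequality gives $H(M|Z^m)\le I(M;Y^m)-I(M;Z^m)+o(n)$, and (2) finishes the argument.

For (b), we use [4, Corollary 4]. With a public message of rate above $I(S;A,W)$ and a key of rate above $I(S;A|W)$, it achieves the payoff $\min_\psi\mathbb E\,\pi(S,A,\psi(W))$ under causal source disclosure, for any payoff function $\pi$. Take $\pi=\mu_1d_e-\mu_2d$ for all $\mu_1,\mu_2\ge0$. The achievable pairs form a closed convex set, so the stated pair belongs to it.

Send the key with a wiretap code in $n$ channel uses. Send the public message over the link, or in $n$ further uses. Strict rate inequalities are obtained by leaving an arbitrarily small fraction of the source unsent. If $C_s=0$, the key has arbitrarily small rate and is sent publicly. If $I(S;A,W)=0$, nothing need be sent. Finally, a leak of $\delta n$ nats about the key lowers the eavesdropper's distortion by only $O(\sqrt\delta)$, by the chain rule and Pinsker's inequality as in [5, Lemma 1]. ∎

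Thus, at bandwidth 1 with a public link, the digital region is exactly $\{K(D_b,D_e)\le C_s\}$.

## IV. Main Results

We begin with the outer bound and derive approximate separation from it. We then construct a family of channels whose secrecy capacity can be bounded to first order. This family is used twice, for the factor 4 and for the factor $c$.

### A. The Outer Bound

**Theorem 1.** Let $c=c(d)<\infty$. For every source, every $d_e$ and every channel, with or without a public link, each pair achievable at bandwidth $\rho$ satisfies
$$K(4c\,D_b,\,D_e)\le\rho\,C_s.$$

*Proof.* Fix a code and $\lambda\ge0$. Take $f$ from Definition 1, and set $F(s^n)=(f(s_1),\dots,f(s_n))$ and $U=\sqrt{8\lambda}F(S^n)+G$. The upper bound of Lemma 1, with $O=Y^m$, gives
$$I(S^n;U|Y^m)\le4\lambda\,\mathbb E\|F(S^n)-F(\hat S^n)\|^2\le 4\lambda c\,nD_b^{(n)}.$$
The lower bound, with $O=Z^m$, combines with (3) to give
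$$I(S^n;U|Z^m)\ge n\inf_{D\ge0}\big[K(D,D_e^{(n)})+\lambda D\big].$$
Since $U-S^n-Y^mZ^m$, the second information term minus the first equals $I(U;Y^m)-I(U;Z^m)$.

The function $K(\cdot,D_e^{(n)})$ is finite, convex, nonincreasing and lower semicontinuous on $[0,\infty)$. Convex duality therefore yields
$$\sup_{\lambda\ge0}\big[I(U;Y^m)-I(U;Z^m)\big]\ge nK\big(4cD_b^{(n)},D_e^{(n)}\big).\tag{4}$$
By (2), the left side is at most $mC_s$. Let $n\to\infty$ and use the monotonicity and lower semicontinuity of $K$. ∎

The channel model was not used in deriving (4). Hence any system that maps $S^n$ to a pair of finite observations defines a wiretap channel of secrecy capacity at least $nK(4cD_b^{(n)},D_e^{(n)})$. This includes systems with feedback, relays or public discussion.

The bound has a simple consequence for common Hamming distortion. Apply data processing to the event $\{S\ne A\}$ under $P_{SAW}$ and under $P_WP_{S|W}P_{A|W}$. This gives
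$$K(D_b,D_e)\ge\mathrm{kl}(D_b\|D_e)\qquad\text{for }D_b\le D_e.\tag{5}$$
So every achievable pair with $D_e\ge4D_b$ satisfies $\mathrm{kl}(4D_b\|D_e)\le\rho C_s$, whatever the alphabet size.

### B. Approximate Separation

**Theorem 2.** Let $c=c(d)<\infty$.

(a) If $(D_b,D_e)$ is achievable at bandwidth 1 with a public link, then a digital scheme achieves $(4cD_b,D_e)$ at bandwidth 1 with a public link.

(b) Let $d_e=d=\sigma^r$, where $\sigma$ is a metric on $\hat{\mathcal S}$ and $r\ge1$. If $(D_b,D_e)$ is achievable at bandwidth 1 without a public link, then a digital scheme at bandwidth 2, also without a link, achieves
$$\Big(\big((4c)^{1/r}+2\big)^rD_b,\ \ \big(D_e^{1/r}-2D_b^{1/r}\big)_+^r\Big).$$

For Hamming distortion or absolute error, (b) gives the pair $(6D_b,\,D_e-2D_b)$.

*Proof.* Part (a) follows from Theorem 1 and Proposition 1(b).

For (b), let $P^*_{AW|S}$ attain $K(4cD_b,D_e)\le C_s$. Its description rate may exceed $C$, so we apply it to a resampled source. Shannon's converse provides $\hat S$ with $I(S;\hat S)\le C$ and $\mathbb E\,d(S,\hat S)\le D_b$. Let $S'$ be a conditionally independent copy of $S$ given $\hat S$, and generate $(A,W)$ from $S'$ through $P^*$. Then $S-\hat S-S'-AW$, so
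$$I(S;A,W)\le C,\qquad I(S;A|W)\le I(S';A|W)\le C_s.$$
Also $\|\sigma(S,S')\|_r\le2D_b^{1/r}$. Minkowski's inequality now gives
$$\|\sigma(S,A)\|_r\le(4cD_b)^{1/r}+2D_b^{1/r},\qquad \|\sigma(S,\psi(W))\|_r\ge D_e^{1/r}-2D_b^{1/r}$$
for every $\psi$. Apply Proposition 1(b). ∎

### C. Channels With a Remote Symbol

To show that joint coding gains, we must bound the secrecy capacity over all input distributions. The construction below uses an extra symbol $*$ to force the maximizing input distribution to approach the source distribution.

Let $w_e$ and $w_b$ be symmetric nonnegative weights on ordered pairs of distinct points of a finite set $\mathcal V$, with $\sum w_e=1$. The source and input alphabet is $\mathcal V\cup\{*\}$. For small $\epsilon>0$, define a joint law as follows.

- With probability $1-\epsilon$, let $Z=\{x,*\}$ with $x$ uniform on $\mathcal V$. Otherwise let $Z=\{x,y\}$ with $(x,y)\sim w_e$.
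- Let $S$ be a uniform element of the unordered pair $Z$. Denote its law by $P_\epsilon$.
- Given $S=x\in\mathcal V$, let $Y=y\in\mathcal V\setminus\{x\}$ with probability $\epsilon w_b(x,y)/P_\epsilon(x)$. In all remaining cases let $Y=S$.

The channel is the conditional law of $(Y,Z)$ given $S$. Uncoded transmission, meaning $X=S$ and $\hat S=Y$, reproduces this joint law independently in time, so disclosure is of no use to the eavesdropper. It achieves
$$D_b=\epsilon\sum_{x,y}w_b(x,y)d(x,y),\qquad D_e=\mathsf D(S|Z).$$

Put
$$\Gamma=\sup\sum_{x,y}\big[w_e(x,y)\,\mathrm{JS}(p_x,p_y)-w_b(x,y)\,\mathrm{KL}(p_x\|p_y)\big].$$
The supremum is over families $(p_x)_{x\in\mathcal V}$ of distributions on a finite set, with $0\cdot\infty=0$.

**Lemma 2.** As $\epsilon\to0$ with the weights fixed,
$$C_s\le(1-\epsilon)\ln2+\epsilon\,\Gamma+o(\epsilon).$$

*Proof.* We have $C_s=\max[I(X;U|Z)-I(X;U|Y)]$, with $|\mathcal U|$ bounded. It suffices to consider a sequence $\epsilon\to0$ along which the maximizing $P_X$ and $P_{U|X}$ converge. Let $p_x$ be the limit of $P_{U|X=x}$.

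The choice $U=X\sim P_\epsilon$ shows that $C_s\ge\ln2-o(1)$. Since $C_s\le H(X|Z)$, the limiting input law has $H(X|Z)=\ln2$ on the channel with $\epsilon=0$. This forces $P_X(x)=P_X(*)/|\mathcal V|$ in the limit, for all $x\in\mathcal V$. Hence $P_X/P_\epsilon\to1$ at every symbol.

An output $Z=\{x,y\}\subseteq\mathcal V$ therefore has probability $2\epsilon w_e(x,y)(1+o(1))$, and its posterior tends to the uniform law on the pair. Every other output contributes at most $\ln 2$. Thus
$$I(X;U|Z)\le(1-\epsilon)\ln2+\epsilon\sum w_e(x,y)\,\mathrm{JS}(p_x,p_y)+o(\epsilon).$$

At the legitimate receiver, dropping the nonnegative terms with $x=y$ gives
$$I(X;U|Y)\ge\epsilon\sum_{x\ne y}w_b(x,y)\frac{P_X(x)}{P_\epsilon(x)}\,\mathrm{KL}\big(P_{U|X=x}\|P_{U|Y=y}\big).$$
Here $P_{U|Y=y}\to p_y$. Lower semicontinuity of relative entropy gives $\liminf I(X;U|Y)/\epsilon\ge\sum w_b(x,y)\,\mathrm{KL}(p_x\|p_y)$. Subtracting proves the lemma. ∎

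### D. Optimality of the Factor 4

**Theorem 3.** For each $0<\kappa<4$ there are a finite source in Euclidean space, a distortion measure $d_e$ and a channel with the following property. With squared error at the legitimate receiver, uncoded transmission achieves a pair $(D_b,D_e)$ such that
$$K(\kappa D_b,D_e)>C_s.$$
This holds for every finite reconstruction alphabet $\hat{\mathcal S}\supseteq\mathcal S$ in that space. Hence the constant 4 cannot be lowered in Theorem 1 or Theorem 2(a).

*Proof.* Let $\ell$ be even, $k=\ell^3$, $\mathcal V=\{0,1\}^k$ and $q>0$. Let $w_e$ be uniform on ordered pairs at Hamming distance $\ell$. Let $w_b$ be $\ell q$ times the uniform law on ordered adjacent pairs. Place $*$ at squared distance at least $1/\epsilon$ from the cube. Then $D_b=\epsilon\ell q$.

*1) Secrecy capacity.* Fix a family $(p_x)$, and let $L$ be the average of $\mathrm{KL}(p_x\|p_y)$ over ordered adjacent pairs. We may assume $L<\infty$, so that all $p_x$ have the same support. For $\eta>0$, define on that support
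$$\Psi(x,y)=\sum_u\sqrt{p_x(u)p_y(u)}\,\exp\Big(-\eta\ln^2\frac{p_x(u)}{p_y(u)}\Big).$$
The matrix $\Psi$ has unit diagonal and entries in $[0,1]$. It is positive semidefinite because the Gaussian kernel is.

Use (1), together with $1-e^{-t}\le t$ and $\sqrt{\alpha\beta}\,|\ln(\alpha/\beta)|\le|\alpha-\beta|$, to obtain
$$1-\Psi(x,y)\le(\tfrac18+\eta)\big[\mathrm{KL}(p_x\|p_y)+\mathrm{KL}(p_y\|p_x)\big].$$
So the average of $\Psi$ over adjacent pairs is at least $1-aL$, where $a=\frac14+2\eta$.

Let $(V_j)$ be the stationary simple random walk on the cube. Write $\Psi$ as a Gram matrix of unit vectors and diagonalize the walk. This gives $\mathbb E\Psi(V_0,V_j)=\int t^j\,d\nu(t)$ for a probability measure $\nu$ on $[-1,1]$. Since $\ell$ is even, Jensen's inequality gives $\mathbb E\Psi(V_0,V_\ell)\ge(1-aL)_+^\ell$.

With probability at least $1-\ell^2/k$, the walk flips $\ell$ distinct coordinates. Conditioned on this event, $(V_0,V_\ell)\sim w_e$. Hence
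$$\sum w_e(x,y)\Psi(x,y)\ge(1-aL)_+^\ell-1/\ell.$$

Since $|t|/2-\eta t^2\le1/(16\eta)$, each term of $\Psi(x,y)$ is at most $e^{1/(16\eta)}\min(p_x(u),p_y(u))$. With $\zeta=e^{-1/(16\eta)}\ln2$, it follows that
$$\ln2-\mathrm{JS}(p_x,p_y)\ge\ln2\sum_u\min(p_x(u),p_y(u))\ge\zeta\,\Psi(x,y).$$
Substituting $v=\ell L$, we find
$$\ln2-\Gamma\ge\inf_{v\ge0}\big[\zeta(1-av/\ell)_+^\ell+qv\big]-1/\ell.$$
As $\ell\to\infty$, $(1-av/\ell)^\ell_+\to e^{-av}$ uniformly on $v\ge0$. The right side therefore tends to
$$\inf_{v\ge0}\,[\zeta e^{-av}+qv]\ge\frac qa\ln\frac{a\zeta}q.$$

Define $\bar h$ by $\bar h(t(1-t))=h(t)$, with $\bar h=\ln2$ beyond $1/4$. On $[0,1/4]$,
$$\ln2-\bar h(v)=\sum_{j\ge1}\frac{(1-4v)^j}{2j(2j-1)},$$
so $\bar h$ is concave and nondecreasing. Also $\bar h(v)\sim v\ln(1/v)$ as $v\to0$. Choose $\eta$ so that $1/a>\kappa$, then $q$ small, and then $\ell$ large. We obtain
$$\ln2-\Gamma>\bar h(\kappa q).\tag{6}$$

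*2) The eavesdropper's distortion measure.* Let $\mathcal P$ be the convex hull of the uniform laws on the possible pairs $Z$. This polytope is the set of distributions $P$ satisfying finitely many inequalities $\mathbb E_Pg_j\ge0$, $j\ge1$, where we may take $|g_j|\le1$.

Set $d_e(s,0)=1$ and $d_e(s,j)=1+g_j(s)$. Then $\mathsf D(S|W)\ge1$ exactly when every posterior $P_{S|W=w}$ lies in $\mathcal P$. In particular, uncoded transmission achieves $D_e=1$.

*3) The key rate.* Let $(A,W)$ be feasible for $K(\kappa D_b,1)$. Decompose each posterior into uniform laws on pairs. This defines a random pair $\Pi$, generated from $(S,W)$ independently of $A$, such that $S$ is uniform on $\Pi$ given $(W,\Pi)$. Then
$$I(S;A|W)=I(S,\Pi;A|W)\ge\ln2-H(S|A,W,\Pi).$$
Moreover, $\mathbb P(*\in\Pi)=2P_\epsilon(*)=1-\epsilon$.

Given $(A,W,\Pi)$, the source takes two values, with probabilities $t$ and $1-t$. The conditional mean squared error is at least $t(1-t)$ times the squared distance between those values. Therefore
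$$\mathbb E[t(1-t)\mid *\notin\Pi]\le\kappa q,\qquad \mathbb E[t(1-t)\mid *\in\Pi]=O(\epsilon^2).$$
Concavity of $\bar h$ gives $K(\kappa D_b,1)\ge\ln2-\epsilon\,\bar h(\kappa q)-o(\epsilon)$. By Lemma 2 and (6), this exceeds $C_s$ for small $\epsilon$. ∎

### E. Necessity of the Euclidean Factor

For a metric $d$ on $\mathcal V$ and $\Delta\ge\operatorname{diam}\mathcal V$, let $d^\Delta$ be the extension that places $*$ at distance $\Delta$ from every point. Placing $f(*)$ at distance $\sqrt\Delta$ along a new axis shows that $c(d^\Delta)\to c(d)$ as $\Delta\to\infty$.

**Theorem 4.** Let $d$ be any metric on a finite set $\mathcal V$ with $|\mathcal V|\ge2$, and let $0<\kappa<2c(d)$. For all sufficiently large $\Delta$, there are a source on $\mathcal V\cup\{*\}$ and a channel with the following property. Under the common distortion $d^\Delta$, uncoded transmission achieves a pair with $K(\kappa D_b,D_e)>C_s$.

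*Proof.*

*1) Secrecy capacity.* Fix $c'$ with $\kappa/2<c'<c(d)$. We claim that there are symmetric nonnegative weights $w_e,w$, with $\sum w_e=1$, such that $\sum w_e\,d>c'\sum w\,d$ and
$$\sum w_e(x,y)\|f(x)-f(y)\|^2\le\sum w(x,y)\|f(x)-f(y)\|^2\tag{7}$$
for every Euclidean map $f$. This is the duality argument of [12].

If $c'<1$, take $w=w_e$. Otherwise, the closed convex cone of squared Euclidean distance matrices is disjoint from the compact box of symmetric matrices between $d$ and $c'd$. Take a separating functional that is nonpositive on the cone and positive on the box. Its positive and negative parts, after scaling, are $w_e$ and $w$. Note that (7) forces $w\ne0$.

Set $w_b=w/4$ and $\epsilon=\Delta^{-1/2}$. We apply (7) to $f(x)=\sqrt{p_x}$, a device used for communication lower bounds in [15]. Together with both parts of (1), this gives $\Gamma\le0$. So $C_s\le(1-\epsilon)\ln2+o(\epsilon)$.

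By the triangle inequality, the best estimate for a uniform pair costs half its length. Uncoded transmission thus achieves
$$D_b=\frac\epsilon4\sum w\,d,\qquad D_e=\frac{1-\epsilon}2\,\Delta+\theta_0,\qquad \theta_0=\frac\epsilon2\sum w_e\,d>2c'D_b.$$

*2) The key rate.* Suppose that, along a sequence $\epsilon\to0$, some $(A,W)$ is feasible for $K(\kappa D_b,D_e)$ and has $I(S;A|W)\le C_s$.

Let $B=\mathbf 1\{S=*\}$, and let $\beta\le(1-\epsilon)/2$ be the least error probability in guessing $B$ from $W$. The variable $A$ determines $B$ with error probability at most $\kappa D_b/\Delta=O(\epsilon^3)$, so $H(B|A)=o(\epsilon)$. Also $H(B|W)\ge2\beta\ln2$. The chain rule then gives
$$J:=I(S;A|W,B)\le(1-\epsilon-2\beta)\ln2+o(\epsilon).\tag{8}$$

Let $\tilde A$ be $A$ with $*$ replaced by a fixed point of $\mathcal V$. Given $W$, draw $A'$ independently of $S$ from the law of $\tilde A$ given $(W,B=0)$. The eavesdropper can output $*$ when the best guess of $B$ is 1, and $A'$ otherwise. Hence
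$$D_e\le\Delta\beta+\theta,\qquad\text{where }\theta=\mathbb E[d(S,A');B=0]\le\operatorname{diam}\mathcal V.$$
This implies both $\theta\ge\theta_0$ and $1-\epsilon-2\beta=O(\epsilon^2)$. By (8), $J=o(\epsilon)$.

Let $\mu$ and $\mu'$ be the laws of $(S,\tilde A,W)$ and $(S,A',W)$, restricted to the event $B=0$. Then
$$\|\sqrt\mu-\sqrt{\mu'}\|^2\le\mathbb P(B=0)\,I(S;\tilde A|W,B=0)\le J.$$
The triangle inequality for the vectors $\sqrt{d\cdot\mu}$ and $\sqrt{d\cdot\mu'}$ yields
$$\sqrt\theta\le\sqrt{\mathbb E[d(S,\tilde A);B=0]}+\sqrt{J\operatorname{diam}\mathcal V}\le\sqrt{\kappa D_b}+o(\sqrt\epsilon).$$
Since $D_b$ is a fixed positive multiple of $\epsilon$, this contradicts $\theta>2c'D_b$. ∎

Theorems 2(a) and 4, with Proposition 1(a) and Section II-B, give the following characterization.

**Corollary 1.** Consider common distortions from a family of nontrivial finite metric spaces that is closed under adding a sufficiently remote equidistant point. Let $c^*$ be the supremum of their Euclidean factors. Let $\kappa^*$ be the best constant that can replace $4c$ in Theorem 2(a), uniformly over the family and all sources and channels. Then
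$$2c^*\le\kappa^*\le4c^*.$$
In particular, separation holds up to a constant factor if and only if $c^*<\infty$. Over all metrics on $N$ points, the best constant is $\Theta(\log N)$.

## V. Examples

In both examples the source is uniform on $N$ symbols and the distortion is common. A *random pair* means $\{X,X'\}$, with $X'$ uniform among the symbols other than $X$.

### A. Optimality of the Bandwidth Factor

Take Hamming distortion. Let $Y$ be $X$ erased with probability $p$, and let $Z$ be a random pair. Uncoded transmission achieves $(p,1/2)$.

**Theorem 5.** For each $\rho<2$ there is a $\delta>0$ with the following property. For every $p\in(0,1)$ and all sufficiently large $N$, no digital scheme at bandwidth $\rho$ without a public link achieves $(\delta,\frac12-\delta)$ on this channel.

Since $p$ can be arbitrarily small, no choice of distortion constants makes Theorem 2(b) true at a bandwidth below 2.

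*Proof.* Fix an input law $\pi$. Call $x$ *light* if $\pi_x\le(\ln N)/N$, and let $\omega$ be the total mass of the light symbols. Pairs of light symbols contribute at most $\omega\ln2$ to $H(X|Z)$. There are at most $N/\ln N$ other symbols. By Cauchy–Schwarz, the remaining pairs contribute at most
$$\frac2{N-1}\sum_{x\text{ not light}}\sqrt{\pi_x}\sum_y\sqrt{\pi_y}\le\frac4{\sqrt{\ln N}}.$$
Also $H(X)\ge\omega\ln(N/\ln N)$. Therefore
$$\frac{H(X|Z)}{\ln2}\le\frac{H(X)}{\ln N}+\xi_N,$$
where $\xi_N\to0$ does not depend on $\pi$.

For any $U-X-YZ$, we have $I(U;Y)-I(U;Z)=I(U;X|Z)-pI(U;X)$. Once $p\ln N\ge\ln2$, it follows that
$$\frac{I(U;Y)-I(U;Z)}{\ln2}\le\frac{H(X|U)}{\ln N}+\xi_N.$$
Apply this to each term of (2), with $U=M$ and conditioned on $Q_i$. We also have
$$I(M;Y^m)\le\sum_iI(M,Q_i;X_i)\le\sum_i\big[\ln N-H(X_i|M,Q_i)\big].$$
Divide the last bound by $\ln N$, add the two, and use Fano's inequality. The conditional entropies cancel, leaving
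$$\frac{H(M)}{\ln N}+\frac{H(M|Z^m)}{\ln2}\le m(1+\xi_N)+o(n).$$

Suppose $(\delta,\frac12-\delta)$ is achieved, with $\delta<1/4$. The rate-distortion converse gives $\liminf H(M)/n\ge(1-\delta)\ln N-\ln2$. Proposition 1(a) and (5) bound the second term. Hence
$$\rho(1+\xi_N)\ge1-\delta-\frac{\ln2}{\ln N}+\frac{\mathrm{kl}(\delta\|\frac12-\delta)}{\ln2}.$$
As $\delta\to0$, the quantity $1-\delta+\mathrm{kl}(\delta\|\frac12-\delta)/\ln2$ tends to 2. Choose $\delta$ so that it exceeds $\rho$. The inequality then fails for large $N$. ∎

### B. A Large Gain at Zero Secrecy Capacity

The channels in Theorem 4 have positive secrecy capacity, so extra bandwidth would help the digital scheme. For general metrics there are also large gains that no bandwidth can offset.

**Theorem 6.** For $N=2^k$ with $k\ge3$, there are an $N$-point metric and a channel with $C_s=0$ on which uncoded transmission achieves
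$$D_b\le2,\qquad D_e=\Omega(\log N/\log\log N).$$
On this channel every digital scheme has $D_e\le D_b$, at any bandwidth and even with a public link.

By Theorem 1, the ratio $D_e/D_b$ is always $O(\log N)$ when $C_s=0$.

*Proof.* We use a random Cayley graph, as in [16]. By Hoeffding's inequality and a union bound, there is a list of $2k^3$ vectors in $\mathbb F_2^k$ whose averaging operator has all nontrivial eigenvalues at most $1/k$ in modulus. Let $d$ be the graph distance. The list contains a basis, so the diameter is at most $k$. A ball of radius $r$ has at most $(2k^3+1)^r$ points, so the average distance is $\Omega(k/\ln k)$.

With probability $1-1/k$, let $Y$ be $X$ plus a random vector from the list. Otherwise let $Y$ be uniform and independent of $X$. With probability $1/4$, let $Z$ be a random pair, and otherwise let $Z=X$. Uncoded transmission has $D_b\le2$, and $D_e$ is one eighth of the average distance between distinct points.

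To show that $C_s=0$, it suffices to show that $I(X;Z)-I(X;Y)$ is concave in the input law $\pi$ [17]. Its second derivative along $\pi(1+tg)$, where $\mathbb E_\pi g=0$, is $\mathrm{mmse}_\pi(g|Z)-\mathrm{mmse}_\pi(g|Y)$. Here $\mathrm{mmse}_\pi(g|Y)=\mathbb E\operatorname{Var}(g(X)|Y)$.

First let $X$ be uniform on a set $\mathcal A$ of density $\alpha=|\mathcal A|/N$. We claim that, for every $g$,
$$\mathrm{mmse}_{\mathcal A}(g|Y)\ge\tfrac\alpha2\operatorname{Var}_{\mathcal A}g.\tag{9}$$
The independent output alone gives the lower bound $\frac1k\operatorname{Var}_{\mathcal A}g$, which settles the case $\alpha\le2/k$. For $\alpha>2/k$, center $g$ on $\mathcal A$ and extend it by zero. Let $T$ be the symmetric transition operator of the legitimate channel, so that $T\mathbf 1_{\mathcal A}\ge\alpha/k$. The eigenvalue bound gives
$$\mathbb E\big[\mathbb E[g|Y]^2\big]=\frac1{\alpha N}\sum_y\frac{(Tg)(y)^2}{(T\mathbf 1_{\mathcal A})(y)}\le\frac{\operatorname{Var}_{\mathcal A}g}{k\alpha}\le\frac12\operatorname{Var}_{\mathcal A}g.$$
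This proves (9).

A general $\pi$ is the mixture, with weights $|\mathcal A_t|\,dt$, of the uniform laws on the sets $\mathcal A_t=\{x:\pi_x>t\}$. Using $\pi_x\pi_y/(\pi_x+\pi_y)\le\min(\pi_x,\pi_y)$, we get
$$\mathrm{mmse}_\pi(g|Z)\le\sum_{\{x,y\}}\frac{\min(\pi_x,\pi_y)\,(g(x)-g(y))^2}{4(N-1)}\le\int_0^1\frac{|\mathcal A_t|^2}{2N}\operatorname{Var}_{\mathcal A_t}g\;dt.$$
By (9) and concavity of the mmse in the prior, the integral is at most $\mathrm{mmse}_\pi(g|Y)$. Hence $C_s=0$.

Finally, Proposition 1(a) gives $K(D_b,D_e)=0$ for every digital scheme. The minimizing variables then satisfy $S-W-A$, so $D_e\le\mathsf D(S|W)\le\mathbb E\,d(S,A)\le D_b$. ∎

## VI. Conclusion

For distortion measures of finite Euclidean factor $c$, any joint code can be converted into a secret key large enough to reproduce its secrecy at $4c$ times its legitimate distortion. With a public link, this determines the distortion region of every discrete memoryless wiretap channel to within that factor in $D_b$. Without the link, and for a common metric, an approximate separation theorem holds at doubled bandwidth and, uniformly over alphabets, at no smaller bandwidth.

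Two gaps remain. For common distortion measures with $c=1$, the best constant lies between 2 and 4, since our example attaining 4 gives the eavesdropper its own measure. At zero secrecy capacity, the largest ratio $D_e/D_b$ over $N$-point metrics is determined only up to a factor of order $\log\log N$.

## References

[1] A. D. Wyner, "The wire-tap channel," *Bell Syst. Tech. J.*, vol. 54, 1975.

[2] I. Csiszár and J. Körner, "Broadcast channels with confidential messages," *IEEE Trans. Inf. Theory*, vol. 24, 1978.

[3] H. Yamamoto, "Rate-distortion theory for the Shannon cipher system," *IEEE Trans. Inf. Theory*, vol. 43, 1997.

[4] C. Schieler and P. Cuff, "Rate-distortion theory for secrecy systems," *IEEE Trans. Inf. Theory*, vol. 60, 2014. arXiv:1305.3905.

[5] C. Schieler, E. C. Song, P. Cuff, and H. V. Poor, "Source-channel secrecy with causal disclosure," *Proc. Allerton Conf.*, 2012. arXiv:1210.1549.

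[6] E. C. Song, P. Cuff, and H. V. Poor, "Joint source-channel secrecy using hybrid coding," *Proc. IEEE ISIT*, 2015. arXiv:1504.05538.

[7] J. Villard, P. Piantanida, and S. Shamai, "Secure transmission of sources over noisy channels with side information at the receivers," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[8] L. Yu, H. Li, and W. Li, "Source-channel secrecy for Shannon cipher system," *IEEE Trans. Inf. Theory*, vol. 63, 2017.

[9] C. Tian, J. Chen, S. N. Diggavi, and S. Shamai, "Optimality and approximate optimality of source-channel separation in networks," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[10] T. Holenstein and R. Renner, "One-way secret-key agreement and applications to circuit polarization and immunization of public-key encryption," *Proc. CRYPTO*, 2005.

[11] J. Bourgain, "On Lipschitz embedding of finite metric spaces in Hilbert space," *Israel J. Math.*, vol. 52, 1985.

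[12] N. Linial, E. London, and Y. Rabinovich, "The geometry of graphs and some of its algorithmic applications," *Combinatorica*, vol. 15, 1995.

[13] D. Haussler and M. Opper, "Mutual information, metric entropy and cumulative relative entropy risk," *Ann. Statist.*, vol. 25, 1997.

[14] A. Kolchinsky and B. D. Tracey, "Estimating mixture entropy with pairwise distances," *Entropy*, vol. 19, 2017.

[15] A. Andoni, T. S. Jayram, and M. Pătraşcu, "Lower bounds for edit distance and product metrics via Poincaré-type inequalities," *Proc. SODA*, 2010.

[16] N. Alon and Y. Roichman, "Random Cayley graphs and expanders," *Random Structures Algorithms*, vol. 5, 1994.

[17] M. van Dijk, "On a special class of broadcast channels with confidential messages," *IEEE Trans. Inf. Theory*, vol. 43, 1997.
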